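\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\one}{\mathbf{1}_{i=j}}
\newcommand{\Pt}{P_{\mathrm{trans}}}

\title{Score Matching and Diffusion with Gaussian Data:\\ A Short Proof of the Spectral Error Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A score-based sampler inherits errors from its training data, its optimizer, its time step and its residual noise. For Gaussian data and affine scores, Hurault, Terris, Moreau and Peyr\'e expressed the resulting Wasserstein error as a kernel sum over pairs of eigenvalues of the data covariance. In this paper, we give a short proof of this formula, for both Langevin and diffusion sampling, and of the three theorems behind it. The denoising residual is independent of the noisy input, so the stationary covariance of stochastic gradient descent follows from a telescoping sum. A trace identity gives the Wasserstein distance to second order from a first-order computation. A diffusion sampler can then be perturbed one step at a time. Some of the original assertions are false as printed; in particular, they omit a bias of order $1/N$ in the sample size $N$. We prove the corrected statements, in every dimension and for every spectrum, and show why the corrections are needed.
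\end{abstract}

\section{Introduction}

Score-based generative models are built in two stages. A score is fitted to noisy copies of $N$ data points by denoising score matching~\cite{vincent}, usually with stochastic gradient descent (SGD). It then serves as the drift of a discretized Langevin or reverse diffusion process~\cite{song}. Hurault, Terris, Moreau and Peyr\'e~\cite{htmp} followed the error through both stages for Gaussian data with covariance spectrum $(\lambda_i)$. Their main result is that training changes the mean squared Wasserstein error by sums $\sum_{i,j}k(\lambda_i,\lambda_j)$ of explicit kernels, weighted by the learning rate $\tau$ and by $1/N$. It is stated in their Corollaries~1 and~2 and rests on their Theorems~1--3.

The original proof is long because it computes whole matrices, to second order, of which only a few entries matter. We prove all five statements, numbered as in~\cite{htmp}, without computing these matrices. Three observations make this possible.

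\smallskip
\noindent\textit{An Independent Residual in Score Matching:}
For Gaussian data, the residual of the best affine score is independent of the noisy input. The stationary covariance of SGD is therefore a Kronecker product, and a telescoping sum shows that its unknown factor is $\frac\tau2\id+O(\tau^2)$ (Section~\ref{sec:sgd}). This replaces four computations with Isserlis' formula, the inversion of a Lyapunov operator, and an appeal to a general ergodicity theorem.

\smallskip
\noindent\textit{A Trace Identity for the Wasserstein Distance:}
Lemma~\ref{lem:w2} uses the matrix square root to first order only. It shows that the off-diagonal entries of the sampled covariance are also needed to first order only. The Langevin kernels can then be read from one entrywise equation, with no nested Lyapunov inverses (Section~\ref{sec:langevin}).

\smallskip
\noindent\textit{One Diffusion Step at a Time:}
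Score errors made at different times are independent, so their interactions average out at second order. It suffices to perturb a single step, whose effect is explicit (Section~\ref{sec:diffusion}). No second-order process has to be solved, and no two-time covariance has to be computed.

\smallskip
The statements of~\cite{htmp} cannot be proved verbatim. The trained matrix has a bias of order $1/N$, the printed range of $\tau$ is too large, some expectations are infinite unless rare unstable runs are controlled, and several coefficients contain slips. We prove the corrected statements. Appendix~\ref{app:compare} justifies each change and is not used in the proofs, which occupy Appendices~\ref{app:sgd}--\ref{app:diff}. Their only imported results are the textbook facts~\eqref{eq:w2} and~\eqref{eq:wishart}.

\paragraph{Related Work}

\noindent\textit{Stationary SGD.}
The analysis in~\cite{htmp} builds on the Markov chain description of constant-stepsize SGD in~\cite{ddb}. Our argument is closest to that of Jain et al.~\cite{jain}, who write the stationary covariance of least-squares SGD as a series and bound it above by a multiple of the identity. We need matching upper and lower bounds, and get them by telescoping, in the spirit of the energy arguments of adaptive filtering~\cite{sayed}. Stability conditions for Gaussian inputs are classical~\cite{fw}, as is the reversal of iterated random maps~\cite{df}. Li and Wu~\cite{liwu} also exploit independent Gaussian residuals, for dependent designs. Finite-sample effects in linear diffusion models are studied in~\cite{merger,wang}.

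\smallskip
\noindent\textit{Expansions of the Wasserstein Distance.}
The derivatives of the distance between Gaussians are known~\cite{rippl}, and higher-order expansions appear in~\cite{chen}. We claim no novelty for Lemma~\ref{lem:w2}. Its proof uses the completion of squares that underlies the variational formula for the Bures distance~\cite{bjl}.

\smallskip
\noindent\textit{Gaussian Samplers.}
With exact scores, Gaussian diffusions are solved in~\cite{pg}, their discretization error is expanded in~\cite{hmp} following~\cite{tt}, and sharp non-asymptotic rates are obtained in~\cite{pbm}. For scores trained by SGD, we know of no proof of the kernel formula other than that of~\cite{htmp}. We take from that paper the model, the plan of composing a training expansion with a sampling expansion, and the use of the law of total covariance.

\section{Background}

\paragraph{Denoising score matching and SGD}
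Fix a noise level $\sigma>0$. Given a center $c\in\RR^d$, an affine score can be written as $v(x)=-Ax+b=\theta\binom{x-c}{1}$, with $\theta=[-A,\ b-Ac]\in\RR^{d\times(d+1)}$. SGD on the loss $\frac12|v(x+\sigma w)+w/\sigma|^2$ reads
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\tau\Big(\theta_kz_k+\frac{w_k}{\sigma}\Big)z_k^\top,
\qquad z_k\eqdef\binom{x_k+\sigma w_k-c}{1}.
\end{equation}
Here the $x_k$ are training inputs. In each algorithm, the $w_k$ are fresh independent $\cN(0,\id)$ vectors.

\paragraph{Langevin sampling}
From a fixed point $y_0$, the Unadjusted Langevin Algorithm (ULA) iterates
\begin{equation}\label{eq:ula}
y_{k+1}=y_k+\gamma v(y_k)+\sqrt{2\gamma}\,w_k .
\end{equation}

\paragraph{Diffusion sampling}
Let $\beta_t$ and $\xi_t\ge0$ be $C^1$ schedules on $[0,T]$. Let $p_t$ be the law at time $t$ of $dx_t=-\beta_tx_t\,dt+\sqrt{2\xi_t}\,dw_t$, started from the data distribution $p$. Fix $\alpha\ge0$ and a final time $r\in[0,T)$. Put $h_t\eqdef(1+\alpha)\xi_t$, $\gamma\eqdef(T-r)/K$ and $r_k\eqdef T-k\gamma$. Given scores $v_t$, the sampler draws $y_0\sim p_T$ and returns $y_K$, where
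\begin{equation}\label{eq:diff}
y_{k+1}=(1+\gamma\beta_{r_k})y_k+\gamma h_{r_k}v_{r_k}(y_k)+\sqrt{2\alpha\gamma\xi_{r_k}}\,w_k .
\end{equation}

The following assumption is in force throughout.
\begin{ass}
The data distribution is $p=\cN(\mu,C)$ with $C\succ0$.
\end{ass}
All three algorithms commute with orthogonal changes of basis, so we take $C=\Diag(\lambda_i)$. With $s_t\eqdef\exp(-\int_0^t\beta_u\,du)$ and $\sigma_t^2\eqdef2\int_0^t\xi_us_u^{-2}du$, we have $p_t=\cN(s_t\mu,\Sigma_t)$, where
\[
\Sigma_t=\Diag(\lambda_i^t),\qquad \lambda_i^t\eqdef s_t^2(\lambda_i+\sigma_t^2),\qquad \dot\Sigma_t=-2\beta_t\Sigma_t+2\xi_t\id .
\]
The Wasserstein distance from $p$ to a Gaussian is given by~\cite{gelbrich}
\begin{equation}\label{eq:w2}
W_2^2\big(p,\cN(m,S)\big)=|m-\mu|^2+\Tr C+\Tr S-2\Tr\big[(C^{1/2}SC^{1/2})^{1/2}\big].
\end{equation}
We write $|\cdot|$ for Euclidean and Frobenius norms and $\wedge$ for the minimum. Matrices are vectorized row by row, and $\Pt$ is transposition acting on vectorized matrices.

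\paragraph{Goal of the paper.}
We expand the mean of $W_2^2(p,q)$, where $q$ is the law produced by a sampler given its trained score. Implied constants never depend on $\tau$, $N$, the size of a perturbation, or the stepsize of~\eqref{eq:diff}.

\section{The Training Error of Denoising Score Matching}\label{sec:sgd}

The exact score at noise level $\sigma$ is $-C_\sigma^{-1}(x-\mu)$, where $C_\sigma\eqdef C+\sigma^2\id$. We describe an affine score by its error $\zeta=(\delta,\Delta)$:
\begin{equation}\label{eq:score}
v(x)=-(C_\sigma^{-1}+\Delta)(x-\mu)+\delta,
\qquad\text{that is,}\qquad \Delta=A-C_\sigma^{-1},\quad\delta=b-A\mu .
\end{equation}

\paragraph{Generalization error}
As in~\cite{htmp}, the $x_k$ are drawn independently from $\cN(\hat\mu,\hat C)$, where $\hat\mu$ and $\hat C$ are the empirical mean and covariance (normalized by $N$) of $N$ independent samples of $p$. Recall that $\hat\mu\sim\cN(\mu,C/N)$, and that $N\hat C$ has the law of a sum of $N-1$ independent matrices $gg^\top$ with $g\sim\cN(0,C)$~\cite{anderson}. Thus $U\eqdef\hat C-C$ satisfies, for every integer $n\geq1$,
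\begin{equation}\label{eq:wishart}
\EE U=-\frac CN,\qquad \cov(U)=\frac{N-1}{N^2}(C\otimes C)(\id+\Pt),\qquad \EE|U|^{2n}=O(N^{-n}).
\end{equation}
No fixed learning rate suits every dataset. We therefore condition the dataset on the event $\Omega\eqdef\{|\hat\mu-\mu|+|U|\le1\}$, whose complement has probability $O(N^{-n})$ for every $n$.

\paragraph{Optimization error}
We treat both \emph{centered} SGD ($c=\hat\mu$), which the proof in~\cite{htmp} analyzes, and \emph{uncentered} SGD ($c=0$), which its text describes. Set $\nu\eqdef0$ in the first case and $\nu\eqdef\mu$ in the second. Define the diagonal matrices
\[
P=\Diag(P_i)\eqdef C_\sigma^{-1}C,\qquad Q=\Diag(Q_i)\eqdef C_\sigma^{-2}C,\qquad B\eqdef Q\big((1+\Tr P)\id+P\big).
\]

\begin{thm}[Training error, proof in Appendix~\ref{app:sgd}]\label{thm:sgd}
Let $L\eqdef3(1+|\hat\mu-c|^2+\Tr\hat C+d\sigma^2)$. For every dataset and every $0<\tau<2/L$, the iterates~\eqref{eq:sgd} converge in law to a unique stationary distribution. Draw the dataset conditionally on $\Omega$, and then the score from this distribution. As $\varepsilon\eqdef(\tau+1/N)^{1/2}\to0$,
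\[
\EE\delta=0,\qquad\EE\Delta=\frac1NB+O(\varepsilon^3),\qquad\EE|\zeta|^4=O(\varepsilon^4),
\]
and
\begin{align*}
\cov(\delta)&=\frac{\tau}{2\sigma^2}(1+|\nu|^2)P+\frac1NQ+O(\varepsilon^3),\\
\cov(\Delta)&=\frac{\tau}{2\sigma^2}P\otimes\id+\frac1N(Q\otimes Q)(\id+\Pt)+O(\varepsilon^3),\\
\cov(\Delta,\delta)&=-\frac{\tau}{2\sigma^2}P\otimes\nu+O(\varepsilon^3).
\end{align*}
For centered SGD, $\Delta$ and $\delta$ are exactly uncorrelated. The estimates are locally uniform in $(\mu,C,\sigma)$.
\end{thm}

The formulas of~\cite{htmp} also display terms in $\tau/N$. These are smaller than the remainder $o(\tau+1/N)$ used there, and smaller than our remainder $O(\varepsilon^3)$. Theorem~\ref{thm:sgd} and the two corollaries below are thus equally true with or without them.

\section{Sampling errors of Langevin and diffusion models}

With an exact score, both samplers produce a Gaussian with diagonal covariance. We expand the distance around such a point.

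\begin{lem}[Distance near a diagonal covariance, proof in Appendix~\ref{app:w2}]\label{lem:w2}
Given $a_1,\dots,a_d>0$, put
\begin{equation}\label{eq:weights}
\rho_i\eqdef\sqrt{\lambda_ia_i},\qquad\chi_i\eqdef1-\sqrt{\lambda_i/a_i},\qquad
\omega_{ij}\eqdef\frac{\lambda_i\lambda_j}{2\rho_i\rho_j(\rho_i+\rho_j)} .
\end{equation}
For $S=\Diag(a_i)+X$ with $X$ symmetric and small, and locally uniformly in $(a_i)$,
\[
W_2^2\big(p,\cN(m,S)\big)=|m-\mu|^2+\sum_i\big(\sqrt{\lambda_i}-\sqrt{a_i}\big)^2+\sum_i\chi_iX_{ii}+\sum_{i,j}\omega_{ij}X_{ij}^2+O(|X|^3).
\]
\end{lem}

For both samplers, a score error will act through a linear form and a quadratic form:
\begin{equation}\label{eq:forms}
\cE^{(1)}(\Delta)=\sum_i\kappa_i^{\rm lin}\Delta_{ii},\qquad
\cE^{(2)}(\zeta)=\sum_i\kappa_i^{\rm mean}\delta_i^2+\sum_{i,j}\big(\kappa_{ij}^{(1)}\Delta_{ij}^2+\kappa_{ij}^{(2)}\Delta_{ij}\Delta_{ji}\big).
\end{equation}

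\subsection{Error of Langevin sampling}\label{sec:langevin}

\paragraph{Discretization error}
Fix $0<\gamma<2\min_i(\lambda_i+\sigma^2)$ and define
\[
g_i\eqdef1-\frac{\gamma}{\lambda_i+\sigma^2},\qquad\Gamma_{ij}\eqdef\frac{\gamma}{1-g_ig_j},\qquad
a_i\eqdef2\Gamma_{ii}=\frac{(\lambda_i+\sigma^2)^2}{\lambda_i+\sigma^2-\gamma/2},\qquad f_i\eqdef g_ia_i .
\]
With the exact score, the coordinates of~\eqref{eq:ula} are independent autoregressions with coefficients $g_i$. The limit law is $\cN(\mu,\Diag(a_i))$, and its error is $\cE^{(0)}_{\sigma,\gamma}\eqdef\sum_i(\sqrt{\lambda_i}-\sqrt{a_i})^2$.

\paragraph{Score error}
Use the weights~\eqref{eq:weights} at these $a_i$, and take in~\eqref{eq:forms}
\begin{equation}\label{eq:kappaL}
\begin{aligned}
\kappa_i^{\rm lin}&=-\chi_ia_if_i,&
\kappa_{ij}^{(1)}&=2\omega_{ij}\Gamma_{ij}^2f_j^2+\chi_i\big(\Gamma_{ij}f_if_j+\tfrac\gamma2a_ia_j\big),\\
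\kappa_i^{\rm mean}&=(\lambda_i+\sigma^2)^2,\qquad&
\kappa_{ij}^{(2)}&=2\omega_{ij}\Gamma_{ij}^2f_if_j+\chi_i\Gamma_{ij}f_i^2 .
\end{aligned}
\end{equation}
A large score error can make ULA diverge, in which case we set $W_2=+\infty$. We accordingly cap the loss at a fixed level $M>\cE^{(0)}_{\sigma,\gamma}$, whose value does not affect any coefficient.

\begin{thm}[ULA with an inexact score, proof in Appendix~\ref{app:langevin}]\label{thm:langevin}
Let $\zeta=(\delta,\Delta)$ be centered and square integrable. ULA with score error $\varepsilon\zeta$ converges to a Gaussian law $q_\varepsilon$ whenever $\varepsilon|\Delta|$ is small enough. As $\varepsilon\to0$,
\[
\EE\big[W_2^2(p,q_\varepsilon)\wedge M\big]=\cE^{(0)}_{\sigma,\gamma}+\varepsilon^2\,\EE\,\cE^{(2)}(\zeta)+o(\varepsilon^2).
\]
If $\Delta$ is bounded, the same holds without the cap.
\end{thm}

\paragraph{Scores trained by SGD}
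Inserting the moments of Theorem~\ref{thm:sgd} into~\eqref{eq:forms} produces three kernels:
\begin{equation}\label{eq:kernels}
\begin{aligned}
k_{ij}^\tau&\eqdef\frac{P_i}{2\sigma^2}\Big(\kappa_{ij}^{(1)}+\one\big(\kappa_{ii}^{(2)}+(1+|\nu|^2)\kappa_i^{\rm mean}\big)\Big),\\
k_{ij}^N&\eqdef(1+\one)\,Q_iQ_j\big(\kappa_{ij}^{(1)}+\kappa_{ij}^{(2)}\big)+\one\,Q_i\kappa_i^{\rm mean},\\
k_{ij}^{\rm bias}&\eqdef\kappa_i^{\rm lin}\,Q_i\big(P_j+\one(1+P_i)\big).
\end{aligned}
\end{equation}
As in~\cite{htmp}, each one is a function of $(\lambda_i,\lambda_j)$ plus a diagonal term.

\begin{cor}[ULA with a trained score, proof in Appendix~\ref{app:corL}]\label{cor:langevin}
Let the score be trained as in Theorem~\ref{thm:sgd}. The law $q$ sampled by ULA satisfies
\[
\EE\big[W_2^2(p,q)\wedge M\big]=\cE^{(0)}_{\sigma,\gamma}+\sum_{i,j=1}^d\Big(\tau k_{ij}^\tau+\frac1N\big(k_{ij}^N+k_{ij}^{\rm bias}\big)\Big)+O\big((\tau+1/N)^{3/2}\big).
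\]
\end{cor}

\subsection{Error of diffusion sampling}\label{sec:diffusion}

\paragraph{Discretization error}
With the exact scores $v_t(x)=-\Sigma_t^{-1}(x-s_t\mu)$, the drift of~\eqref{eq:diff} has linear part $H_t=\Diag(H_{t,i})\eqdef\beta_t\id-h_t\Sigma_t^{-1}$. Since $H_t=-\alpha\beta_t\id-\frac{1+\alpha}2\dot\Sigma_t\Sigma_t^{-1}$, its propagator from time $t$ down to time $r$ is
\[
\phi_i(t)\eqdef\exp\int_r^tH_{u,i}\,du=\Big(\frac{s_t}{s_r}\Big)^{\alpha}\Big(\frac{\lambda_i^r}{\lambda_i^t}\Big)^{(1+\alpha)/2}.
\]
From now on, the weights~\eqref{eq:weights} are taken at $a_i=\lambda_i^r$. Expansions of the following kind are derived in~\cite{hmp}; we include a direct proof.

\begin{lem}[Diffusion with exact scores, proof in Appendix~\ref{app:exact}]\label{lem:exact}
With exact scores, the $k$-th iterate of~\eqref{eq:diff} has law $\cN(s_{r_k}\mu+n_k,\Sigma_{r_k}+D_k)$, where $D_k$ is diagonal and $n_k,D_k=O(\gamma)$ uniformly in $k$. The squared distance from $p$ to the output law is $\cE_\gamma=\cE_r^{(0)}+\gamma\cE_r^{\rm disc}+o(\gamma)$, where
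\begin{align*}
\cE_r^{(0)}&\eqdef(1-s_r)^2|\mu|^2+\sum_i\big(\sqrt{\lambda_i}-\sqrt{\lambda_i^r}\big)^2,\\
\cE_r^{\rm disc}&\eqdef\sum_i\int_r^T\Big(\chi_i\phi_i(t)^2\big(H_{t,i}^2\lambda_i^t-\tfrac12\ddot\lambda_i^t\big)+(1-s_r)\mu_i^2\phi_i(t)\ddot s_t\Big)dt .
\end{align*}
\end{lem}

\paragraph{Score error}
The score with error $(\delta,\Delta)$ at time $t$ is $v_t(x)=-(\Sigma_t^{-1}+\Delta)(x-s_t\mu)+\delta$. Writing $\phi_i=\phi_i(t)$, let $\cE_t^{(1)}$ and $\cE_t^{(2)}$ be the forms~\eqref{eq:forms} with
\begin{equation}\label{eq:kappaD}
\begin{aligned}
\kappa_i^{\rm lin}&=-2h_t\chi_i\phi_i^2\lambda_i^t,\qquad&
\kappa_{ij}^{(1)}&=h_t^2\phi_i^2\lambda_j^t\big(2\omega_{ij}\phi_j^2\lambda_j^t+\chi_i\big),\\
\kappa_i^{\rm mean}&=h_t^2\phi_i^2,&
\kappa_{ij}^{(2)}&=2h_t^2\omega_{ij}\phi_i^2\phi_j^2\lambda_i^t\lambda_j^t .
\end{aligned}
\end{equation}

\begin{thm}[Diffusion with inexact scores, proof in Appendix~\ref{app:diffthm}]\label{thm:diff}
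Let $(\zeta_t)_{t\in[r,T]}$ be independent, centered and square integrable, with covariance continuous in $t$. With score errors $\varepsilon\zeta_t$, the sampler~\eqref{eq:diff} produces a Gaussian law $q_\varepsilon$. As $\varepsilon\to0$, uniformly in small $\gamma$,
\[
\EE\,W_2^2(p,q_\varepsilon)=\cE_\gamma+\varepsilon^2\gamma\,\mathcal V_\gamma+o(\varepsilon^2),
\qquad\text{where}\qquad
\lim_{\gamma\to0}\mathcal V_\gamma=\int_r^T\EE\,\cE_t^{(2)}(\zeta_t)\,dt
\]
and $\mathcal V_\gamma$ does not depend on $\varepsilon$.
\end{thm}

\paragraph{Scores trained by SGD}
Suppose that $\sigma_r>0$. At each grid time $t$, train the score as in Theorem~\ref{thm:sgd}, with $(\mu,C,\sigma)$ replaced by $(s_t\mu,s_t^2C,s_t\sigma_t)$. We keep the hypothesis of~\cite{htmp} that the errors are independent across time, so each time has its own dataset. Let $k_{ij}^\tau(t)$, $k_{ij}^N(t)$ and $k_{ij}^{\rm bias}(t)$ be the kernels~\eqref{eq:kernels} for these parameters and the coefficients~\eqref{eq:kappaD}.

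\begin{cor}[Diffusion with trained scores, proof in Appendix~\ref{app:corD}]\label{cor:diff}
Uniformly in small $\gamma$, the output law $q$ of~\eqref{eq:diff} satisfies
\[
\EE\,W_2^2(p,q)=\cE_\gamma+\gamma\tau\,\mathcal K_\gamma^\tau+\frac\gamma N\,\mathcal K_\gamma^N+\frac1N\,\mathcal K_\gamma^{\rm bias}+O\big((\tau+1/N)^{3/2}\big).
\]
The three coefficients do not depend on $\tau$ or $N$, and each satisfies
\[
\mathcal K_\gamma^\bullet=\sum_{i,j=1}^d\int_r^Tk_{ij}^\bullet(t)\,dt+O(\gamma).
\]
\end{cor}

The variance terms carry a factor $\gamma$ because independent fluctuations cancel along the trajectory. The biases add up, and their term has no such factor.

\section*{Conclusion}

The kernel formula has an elementary explanation. The second moments of the training error, and the averaged Wasserstein loss, involve at most two eigendirections at a time. An independent residual, a trace identity and a one-step perturbation give the coefficients. Like~\cite{htmp}, we work in fixed dimension, draw the SGD inputs from the fitted Gaussian, and train the noise levels independently. A dataset shared between noise levels would bring back the interactions between time steps.

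\begin{thebibliography}{99}\small

\bibitem{anderson} T.~W. Anderson. \emph{An Introduction to Multivariate Statistical Analysis}. Wiley, third edition, 2003.

\bibitem{bjl} R.~Bhatia, T.~Jain and Y.~Lim. On the Bures--Wasserstein distance between positive definite matrices. \emph{Expositiones Mathematicae}, 37, 2019.

\bibitem{chen} Z.~Chen, J.~Li, K.~Tian and Y.~Zhu. Sample-optimal estimation of the Fr\'echet Inception Distance. arXiv:2610.07114, 2026.

\bibitem{df} P.~Diaconis and D.~Freedman. Iterated random functions. \emph{SIAM Review}, 41, 1999.

\bibitem{ddb} A.~Dieuleveut, A.~Durmus and F.~Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Annals of Statistics}, 48, 2020.

\bibitem{fw} A.~Feuer and E.~Weinstein. Convergence analysis of LMS filters with uncorrelated Gaussian data. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 33, 1985.

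\bibitem{gelbrich} M.~Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Mathematische Nachrichten}, 147, 1990.

\bibitem{hmp} S.~Hurault, T.~Moreau and G.~Peyr\'e. Geometry-aware discretization error of diffusion models. arXiv:2605.08392, 2026.

\bibitem{htmp} S.~Hurault, M.~Terris, T.~Moreau and G.~Peyr\'e. From score matching to diffusion: a fine-grained error analysis in the Gaussian setting. arXiv:2503.11615, 2025.

\bibitem{jain} P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, V.~K. Pillutla and A.~Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). arXiv:1710.09430, 2017.

\bibitem{liwu} X.~Li and W.~B. Wu. Gaussian limits for SGD without stationary moments. arXiv:2610.05599, 2026.

\bibitem{merger} C.~Merger and S.~Goldt. Generalization dynamics of linear diffusion models. arXiv:2505.24769, 2025.

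\bibitem{pbm} A.~Perbost, F.~Bach and P.~Marion. Diffusion removes Langevin's conditioning dependence: a sharp Gaussian analysis. arXiv:2610.12052, 2026.

\bibitem{pg} E.~Pierret and B.~Galerne. Diffusion models for Gaussian distributions: exact solutions and Wasserstein errors. arXiv:2405.14250, 2024.

\bibitem{rippl} T.~Rippl, A.~Munk and A.~Sturm. Limit laws of the empirical Wasserstein distance: Gaussian distributions. \emph{Journal of Multivariate Analysis}, 151, 2016.

\bibitem{sayed} A.~H. Sayed. \emph{Fundamentals of Adaptive Filtering}. Wiley, 2003.

\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.

\bibitem{tt} D.~Talay and L.~Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Analysis and Applications}, 8, 1990.

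\bibitem{vincent} P.~Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Computation}, 23, 2011.

\bibitem{wang} B.~Wang, J.~Zavatone-Veth and C.~Pehlevan. A random matrix theory perspective on the consistency of diffusion models. arXiv:2602.02908, 2026.

\end{thebibliography}

\appendix

\section{Training error: proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

\paragraph{Optimization error}
Fix the dataset. Let $\hat A\eqdef(\hat C+\sigma^2\id)^{-1}$, and let $\hat\theta$ be the parameter of the score $x\mapsto-\hat A(x-\hat\mu)$. The residual
\[
e_k\eqdef-\hat\theta z_k-w_k/\sigma=\hat A(x_k+\sigma w_k-\hat\mu)-w_k/\sigma
\]
is centered and jointly Gaussian with $x_k+\sigma w_k$, and their cross-covariance is $\id-\id=0$. Hence \emph{$e_k$ is independent of $z_k$}. Taking covariances in $-w_k/\sigma=\hat\theta z_k+e_k$ gives $R\eqdef\cov(e_k)=\sigma^{-2}\id-\hat A$. The deviation $\tilde\theta_k\eqdef\theta_k-\hat\theta$ obeys
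\begin{equation}\label{eq:rec}
\tilde\theta_{k+1}=\tilde\theta_kM_k+\tau e_kz_k^\top,\qquad M_k\eqdef\id-\tau z_kz_k^\top .
\end{equation}

Let $C_z\eqdef\EE[z_kz_k^\top]\succ0$, so that $L=3\Tr C_z$. Every real Gaussian variable $g$, centered or not, satisfies $\EE g^4\le3(\EE g^2)^2$. By Cauchy--Schwarz, $\EE[|z_k|^2z_kz_k^\top]\preceq LC_z$, and so
\begin{equation}\label{eq:sandwich}
\tau(2-\tau L)\,C_z\preceq\id-\EE M_k^2\preceq2\tau\,C_z .
\end{equation}
In particular, $\Pi_k\eqdef M_{k-1}\cdots M_0$ tends to $0$ geometrically in $L^2$. Unroll~\eqref{eq:rec} and reverse the order of the first $n$ i.i.d.\ pairs $(z_k,e_k)$. This shows that $\tilde\theta_n$ has the law of $\tilde\theta_0\Pi_n+\tau\sum_{k<n}e_kz_k^\top\Pi_k$, which converges, whatever $\tilde\theta_0$, to
\begin{equation}\label{eq:series}
\tilde\theta\eqdef\tau\sum_{k\ge0}e_kz_k^\top\Pi_k .
\end{equation}
The law of $\tilde\theta$ is therefore the unique stationary distribution. The terms of~\eqref{eq:series} are centered and uncorrelated, and each has three independent factors. Hence
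\[
\EE\tilde\theta=0,\qquad\cov(\tilde\theta)=R\otimes V,\qquad V\eqdef\tau^2\sum_{k\ge0}\EE\big[\Pi_k^\top C_z\Pi_k\big].
\]
With $\id-\EE M_k^2$ in place of $C_z$, this sum telescopes:
\[
\sum_{k\ge0}\EE\big[\Pi_k^\top(\id-\EE M_k^2)\Pi_k\big]=\sum_{k\ge0}\EE\big[\Pi_k^\top\Pi_k-\Pi_{k+1}^\top\Pi_{k+1}\big]=\id .
\]
By~\eqref{eq:sandwich}, we get $\frac\tau2\id\preceq V\preceq\frac{\tau}{2-\tau L}\id$. Thus, uniformly on $\Omega$,
\begin{equation}\label{eq:condcov}
\cov(\tilde\theta)=\frac\tau2\,(\sigma^{-2}\id-\hat A)\otimes\id+O(\tau^2).
\end{equation}

For the fourth moment, square the identity $|XM_k|^2=|X|^2-2\tau|Xz_k|^2+\tau^2|z_k|^2|Xz_k|^2$. It gives $\EE|XM_k|^4\le(1-c_0\tau)|X|^4$ for every fixed $X$ and small $\tau$, with $c_0>0$ uniform on $\Omega$. Start~\eqref{eq:rec} at $0$, so that $\EE|\tilde\theta_k|^2\le\EE|\tilde\theta|^2=O(\tau)$. Terms odd in $e_k$ have mean zero, so
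\[
\EE|\tilde\theta_{k+1}|^4\le(1-c_0\tau)\,\EE|\tilde\theta_k|^4+O\big(\tau^2\,\EE|\tilde\theta_k|^2+\tau^4\big)=(1-c_0\tau)\,\EE|\tilde\theta_k|^4+O(\tau^3).
\]
Fatou's lemma yields $\EE|\tilde\theta|^4=O(\tau^2)$.

\paragraph{Generalization error}
Now let the dataset be random. Then $\zeta$ is the sum of its conditional mean and a linear image of $\tilde\theta$:
\begin{equation}\label{eq:split}
\Delta=\hat\Delta-\tilde\theta\binom{\id}{0},\qquad\delta=\hat\delta+\tilde\theta\binom{\mu-c}{1}.
\end{equation}
Here $\hat\Delta\eqdef\hat A-C_\sigma^{-1}$ and $\hat\delta\eqdef\hat A(\hat\mu-\mu)$. Since $0\prec\hat A\preceq\sigma^{-2}\id$, the resolvent identity gives
\[
\hat\Delta=-C_\sigma^{-1}UC_\sigma^{-1}+C_\sigma^{-1}UC_\sigma^{-1}UC_\sigma^{-1}+O(|U|^3),\qquad
\hat\delta=C_\sigma^{-1}(\hat\mu-\mu)+O(|U|\,|\hat\mu-\mu|).
\]
By~\eqref{eq:wishart}, $\EE[UC_\sigma^{-1}U]=\frac1NC\big((\Tr P)\id+P\big)+O(N^{-2})$. By Cauchy--Schwarz, conditioning on $\Omega$ changes each moment of $(\hat\mu-\mu,U)$ by $O(N^{-2})$. Up to errors $O(N^{-3/2})$, we obtain
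\[
\EE\hat\Delta=\frac BN,\qquad\cov(\hat\Delta)=\frac1N(Q\otimes Q)(\id+\Pt),\qquad\cov(\hat\delta)=\frac QN .
\]
The fourth moments of $\hat\Delta$ and $\hat\delta$ are $O(N^{-2})$, so $\EE|\zeta|^4=O(\varepsilon^4)$. Reflecting the dataset through $\mu$ preserves $\Omega$ and $\hat\Delta$ and changes the sign of $\hat\delta$. Hence $\EE\hat\delta=0$ and $\cov(\hat\Delta,\hat\delta)=0$.

It remains to add the mean of the conditional covariance, given by~\eqref{eq:condcov} and~\eqref{eq:split}. There we may replace $\sigma^{-2}\id-\hat A$ by $\sigma^{-2}\id-C_\sigma^{-1}=P/\sigma^2$, and $\mu-c$ by $\nu$, at a cost $O(\tau N^{-1/2})=O(\varepsilon^3)$. This gives the stated covariances. Finally, for centered SGD, reflect the dataset and the $x_k$ through $\mu$ and change the sign of the $w_k$. This preserves the law of the inputs and maps $(\delta,\Delta)$ to $(-\delta,\Delta)$, so $\cov(\Delta,\delta)=0$. \qed

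\section{Langevin error}

\subsection{Proof of Lemma~\ref{lem:w2}}\label{app:w2}

Write $(C^{1/2}SC^{1/2})^{1/2}=\Lambda+Y$ with $\Lambda\eqdef\Diag(\rho_i)$. The square root is smooth on positive definite matrices, so $Y=O(|X|)$. Squaring gives
\[
\Lambda Y+Y\Lambda+Y^2=C^{1/2}XC^{1/2}.
\]
Entrywise, this says that $Y_{ij}=\sqrt{\lambda_i\lambda_j}\,X_{ij}/(\rho_i+\rho_j)+O(|X|^2)$. Multiplying instead by $\Lambda^{-1}$ and taking the trace gives the exact identity
\[
2\Tr Y=\sum_i\frac{\lambda_i}{\rho_i}X_{ii}-\frac12\sum_{i,j}\Big(\frac1{\rho_i}+\frac1{\rho_j}\Big)Y_{ij}^2 .
\]
Substitute the expression for $Y_{ij}$ on the right, and insert the result in~\eqref{eq:w2}. \qed

\subsection{Proof of Theorem~\ref{thm:langevin}}\label{app:langevin}

First let the error $\zeta$ be deterministic. With $G\eqdef\Diag(g_i)$, ULA reads
\[
y_{k+1}-\mu=(G-\gamma\Delta)(y_k-\mu)+\gamma\delta+\sqrt{2\gamma}\,w_k .
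\]
For small $\Delta$, the matrix $G-\gamma\Delta$ is a uniform contraction. The Gaussian iterates then converge to $q=\cN(m,S)$, where $S=O(1)$ and
\[
m-\mu=(C_\sigma^{-1}+\Delta)^{-1}\delta=C_\sigma\delta+O(|\Delta|\,|\delta|),\qquad
S=(G-\gamma\Delta)S(G-\gamma\Delta)^\top+2\gamma\id .
\]
For $X\eqdef S-\Diag(a_i)$, the second equation becomes
\begin{equation}\label{eq:entry}
X_{ij}=-\Gamma_{ij}\big(\Delta SG+GS\Delta^\top-\gamma\Delta S\Delta^\top\big)_{ij}.
\end{equation}
Thus $X=O(|\Delta|)$, and
\[
X_{ij}=-\Gamma_{ij}(f_j\Delta_{ij}+f_i\Delta_{ji})+O(|\Delta|^2).
\]
Only the diagonal is needed to second order. Since $2\Gamma_{ii}=a_i$, the case $i=j$ of~\eqref{eq:entry} is
\[
X_{ii}=-a_if_i\Delta_{ii}-f_i\sum_j\Delta_{ij}X_{ij}+\frac\gamma2a_i\sum_ja_j\Delta_{ij}^2+O(|\Delta|^3).
\]
Inserting the last two displays in Lemma~\ref{lem:w2} gives the coefficients~\eqref{eq:kappaL}. For small $\zeta$ the cap is inactive, and we obtain
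\begin{equation}\label{eq:masterL}
W_2^2(p,q)\wedge M=\cE^{(0)}_{\sigma,\gamma}+\cE^{(1)}(\Delta)+\cE^{(2)}(\zeta)+O\big(|\zeta|^2\wedge|\zeta|^3\big).
\end{equation}
Outside a neighborhood of $0$, every term is $O(|\zeta|^2)$. So~\eqref{eq:masterL} holds for all $\zeta$.

Now apply~\eqref{eq:masterL} to $\varepsilon\zeta$ and take expectations. The linear term vanishes, and the remainder is $O(\varepsilon^2\,\EE[|\zeta|^2\wedge\varepsilon|\zeta|^3])=o(\varepsilon^2)$ by dominated convergence. If $\Delta$ is bounded, then $W_2^2(p,q_\varepsilon)=O(1+|\varepsilon\delta|^2)$ for small $\varepsilon$, and the same argument applies without the cap. \qed

\subsection{Proof of Corollary~\ref{cor:langevin}}\label{app:corL}

Take expectations in~\eqref{eq:masterL}. By Theorem~\ref{thm:sgd}, the remainder is $O(\EE|\zeta|^3)=O(\varepsilon^3)$. Up to errors of the same order,
\begin{equation}\label{eq:moments}
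\begin{aligned}
\EE\Delta_{ii}&=\frac{Q_i}N\Big(1+P_i+\sum_jP_j\Big),\qquad&
\EE\Delta_{ij}^2&=\frac{\tau P_i}{2\sigma^2}+\frac{1+\one}NQ_iQ_j,\\
\EE\delta_i^2&=\frac{\tau P_i}{2\sigma^2}(1+|\nu|^2)+\frac{Q_i}N,&
\EE[\Delta_{ij}\Delta_{ji}]&=\one\frac{\tau P_i}{2\sigma^2}+\frac{1+\one}NQ_iQ_j .
\end{aligned}
\end{equation}
Substitution in~\eqref{eq:forms} gives~\eqref{eq:kernels}. \qed

\section{Diffusion error}\label{app:diff}

Put $G_k\eqdef\id+\gamma H_{r_k}$ and $F_k\eqdef G_{K-1}\cdots G_{k+1}$. Since $K\gamma\le T$, for small $\gamma$ we have
\begin{equation}\label{eq:prop}
\prod_{k<K}\max\big(1,\|G_k\|_{\rm op}\big)=O(1),\qquad F_k=\Diag\big(\phi_i(r_k)\big)+O(\gamma).
\end{equation}
The second estimate compares $\log F_k$ with a Riemann sum of $H_t$.

\subsection{Proof of Lemma~\ref{lem:exact}}\label{app:exact}

Take means and covariances in~\eqref{eq:diff}, with $t=r_k$. Since $\dot s_t=-\beta_ts_t$ and $-\dot\Sigma_t=2H_t\Sigma_t+2\alpha\xi_t\id$, Taylor's formula gives, uniformly in $k$,
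\begin{align*}
n_{k+1}-G_kn_k&=\big((1+\gamma\beta_t)s_t-s_{t-\gamma}\big)\mu=-\tfrac12\gamma^2\ddot s_t\mu+o(\gamma^2),\\
D_{k+1}-G_k^2D_k&=G_k^2\Sigma_t+2\alpha\gamma\xi_t\id-\Sigma_{t-\gamma}=\gamma^2\big(H_t^2\Sigma_t-\tfrac12\ddot\Sigma_t\big)+o(\gamma^2).
\end{align*}
Here $n_0=0$, $D_0=0$, and all the matrices are diagonal. Summing with~\eqref{eq:prop} shows that $n_k,D_k=O(\gamma)$ and
\[
(n_K)_i=-\frac{\gamma\mu_i}2\int_r^T\phi_i\,\ddot s_t\,dt+o(\gamma),\qquad
(D_K)_{ii}=\gamma\int_r^T\phi_i^2\big(H_{t,i}^2\lambda_i^t-\tfrac12\ddot\lambda_i^t\big)dt+o(\gamma).
\]
Apply Lemma~\ref{lem:w2} with $m=s_r\mu+n_K$ and $X=D_K$. \qed

\subsection{Proof of Theorem~\ref{thm:diff}}\label{app:diffthm}

\paragraph{Reduction to one step}
First let the errors $\zeta_k=(\delta_k,\Delta_k)$ at the times $r_k$ be deterministic. The iterates are then Gaussian; call $q$ the output law. Put $\eta_k\eqdef\gamma h_{r_k}$, and measure the total error by
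\[
Z\eqdef\prod_{k<K}\big(1+\eta_k|\zeta_k|\big)-1\ \ge\ \sum_{k<K}\eta_k|\zeta_k| .
\]
Let $\bar y_k$ be the exact-score chain with the same initial point and noise. Then $u_k\eqdef y_k-\bar y_k$ satisfies
\[
u_0=0,\qquad u_{k+1}=(G_k-\eta_k\Delta_k)u_k+\eta_k\big(\delta_k-\Delta_k(\bar y_k-s_{r_k}\mu)\big).
\]
Unrolled, $u_K$ has one term for each nonempty set $J$ of steps. This term is linear in each $\zeta_k$, $k\in J$. By~\eqref{eq:prop}, its $L^2$ norm is $O(\prod_{k\in J}\eta_k|\zeta_k|)$, uniformly in $J$. Hence $u_K$ has $L^2$ norm $O(Z)$, and its part of degree $n$ has $L^2$ norm $O(Z^n/n!)$.

For small $Z$, the mean and covariance of $y_K$ therefore differ from their second-order Taylor polynomials by $O(Z^3)$. By Lemma~\ref{lem:w2}, applied around $\Sigma_r+D_K$, so does the squared distance:
\begin{equation}\label{eq:taylorD}
W_2^2(p,q)=\cE_\gamma+\sum_k\big(\mathcal L_k(\zeta_k)+\mathcal Q_k(\zeta_k)\big)+\sum_{k<l}\mathcal B_{kl}(\zeta_k,\zeta_l)+O(Z^2\wedge Z^3).
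\end{equation}
Here $\mathcal L_k$ is linear with coefficients $O(\gamma)$, while $\mathcal Q_k$ is quadratic and $\mathcal B_{kl}$ is bilinear, both with coefficients $O(\gamma^2)$. When $Z$ is bounded away from $0$, every term is $O(Z^2)$, because $y_K$ has $L^2$ norm $O(1+Z)$. So~\eqref{eq:taylorD} holds for all errors.

For independent random errors, $\EE\,\mathcal B_{kl}(\zeta_k,\zeta_l)=\mathcal B_{kl}(\EE\zeta_k,\EE\zeta_l)$. Thus the $\mathcal B_{kl}$ need not be computed:
\begin{equation}\label{eq:masterD}
\EE\,W_2^2(p,q)=\cE_\gamma+\sum_k\big(\mathcal L_k(\EE\zeta_k)+\EE\,\mathcal Q_k(\zeta_k)\big)+O\Big(\max_k|\EE\zeta_k|^2+\EE[Z^2\wedge Z^3]\Big).
\end{equation}

\paragraph{Effect of one step}
To find $\mathcal L_k$ and $\mathcal Q_k$, let step $k$ alone have an error $\zeta=(\delta,\Delta)$. Write $t=r_k$ and $S_k=\Sigma_t+D_k$. The output mean moves by $\eta_kF_k(\delta-\Delta n_k)$, and the output covariance moves by
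\[
X=F_k\big((G_k-\eta_k\Delta)S_k(G_k-\eta_k\Delta)^\top-G_kS_kG_k\big)F_k .
\]
By~\eqref{eq:prop} and Lemma~\ref{lem:exact}, the linear part of $X_{ij}$ and the quadratic part of $X_{ii}$ are, respectively,
\[
-\gamma h_t\phi_i\phi_j(\lambda_j^t\Delta_{ij}+\lambda_i^t\Delta_{ji})+O(\gamma^2|\Delta|)
\qquad\text{and}\qquad
\gamma^2h_t^2\phi_i^2\sum_j\lambda_j^t\Delta_{ij}^2+O(\gamma^3|\Delta|^2).
\]
Also $n_k=O(\gamma)$, and the weights~\eqref{eq:weights} at $\Sigma_r+D_K$ and at $\Sigma_r$ differ by $O(\gamma)$. Lemma~\ref{lem:w2} now gives the coefficients~\eqref{eq:kappaD}:
\begin{equation}\label{eq:onestep}
\mathcal L_k(0,\Delta)=\gamma\,\cE_t^{(1)}(\Delta)+O(\gamma^2|\Delta|),\qquad
\mathcal Q_k(\zeta)=\gamma^2\cE_t^{(2)}(\zeta)+O(\gamma^3|\zeta|^2).
\end{equation}

\paragraph{Summation}
Apply~\eqref{eq:masterD} to the centered errors $\varepsilon\zeta_{r_k}$, and set $\mathcal V_\gamma\eqdef\gamma^{-1}\sum_k\EE\,\mathcal Q_k(\zeta_{r_k})$. By~\eqref{eq:onestep}, this is a Riemann sum for the stated integral, up to $O(\gamma)$.

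For the remainder, let $Z_1$ be the value of $Z$ at $\varepsilon=1$, so that $Z\le\varepsilon Z_1$ for $\varepsilon\le1$. The variable $1+Z_1$ is a product of $K$ independent factors with means $1+O(\gamma)$ and variances $O(\gamma^2)$. It therefore has mean $O(1)$ and variance $O(\gamma)$, so the sequence $Z_1^2$, indexed by $K$, is uniformly integrable. Hence $\EE[Z^2\wedge Z^3]\le\varepsilon^2\,\EE[Z_1^2\wedge\varepsilon Z_1^3]=o(\varepsilon^2)$, uniformly in $\gamma$. \qed

\subsection{Proof of Corollary~\ref{cor:diff}}\label{app:corD}

Since $\sigma_r>0$, Theorem~\ref{thm:sgd} holds uniformly in $t\in[r,T]$. Expand the product defining $Z$. Minkowski's inequality and independence give
\[
\|Z\|_{L^3}\le\prod_k\big(1+\eta_k\|\zeta_k\|_{L^3}\big)-1=O(\varepsilon).
\]
Also $\EE\zeta_k=O(\varepsilon^2)$, so the remainder in~\eqref{eq:masterD} is $O(\varepsilon^3)$. Now insert the moments of Theorem~\ref{thm:sgd} in~\eqref{eq:masterD}. Up to $O(\varepsilon^3)$, the linear terms sum to a multiple of $1/N$, which defines $\mathcal K_\gamma^{\rm bias}$. The quadratic terms sum to a linear combination of $\gamma\tau$ and $\gamma/N$, which defines $\mathcal K_\gamma^\tau$ and $\mathcal K_\gamma^N$. By~\eqref{eq:onestep} and~\eqref{eq:moments},
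\[
\mathcal K_\gamma^\bullet=\gamma\sum_k\sum_{i,j}k_{ij}^\bullet(r_k)+O(\gamma).
\]
These are Riemann sums of $C^1$ functions, and the result follows. \qed

\section{Comparison with the printed statements}\label{app:compare}

\paragraph{The bias}
Theorem~1 of~\cite{htmp} asserts that $\EE A=C_\sigma^{-1}+o(1/N)$. For $d=1$, Jensen's inequality already gives
\[
\EE\hat A\ge\frac1{\lambda(1-1/N)+\sigma^2}\ge\frac1{\lambda+\sigma^2}+\frac{\lambda}{N(\lambda+\sigma^2)^2}.
\]
The omitted term $B/N$ is the source of $k^{\rm bias}$ in both corollaries. By~\eqref{eq:condcov}, it also determines the actual coefficient of $\tau/N$ in $\cov(A)$, which is $-\frac12B\otimes\id$.

\paragraph{The learning rate and the event $\Omega$}
For centered SGD, computing in an eigenbasis of $\hat C$ shows that $\EE[|z_k|^2z_kz_k^\top]\succeq(\Tr C_z)C_z$. If~\eqref{eq:rec} has a stationary law with finite variance and $\hat C\ne0$, taking squared norms gives
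\[
(2-\tau\Tr C_z)\,\EE|\tilde\theta_kz_k|^2\ge\tau\,\Tr R\,\Tr C_z>0 .
\]
So $\tau<6/L$ is necessary, and our range is within a factor $3$ of the largest possible. When $\hat C+\sigma^2\id=C_\sigma=\id$, this forces $\tau<2/(d+1)$, whereas~\cite{htmp} allows $\tau<2$. Since $\Tr\hat C$ is unbounded, every fixed $\tau$ violates the condition with positive probability. Some restriction on the dataset is therefore needed.

\paragraph{Centering}
The change of variables $(A,b)\mapsto(A,b-A\mu)$ used in~\cite{htmp} is not orthogonal when $\mu\ne0$, so it changes the SGD iteration. The printed covariances are those of Theorem~\ref{thm:sgd} with $\nu=0$.

\paragraph{The cap}
Let $d=1$. Given the dataset and the $z_k$, the series~\eqref{eq:series} makes $A$ a nondegenerate Gaussian. Thus $A$ has a density bounded below near $0$. ULA diverges for $A<0$, and its stationary variance $2/(A(2-\gamma A))$ is not integrable at $0^+$. The uncapped expectation in Corollary~\ref{cor:langevin} is infinite, even conditionally on convergence. The same holds in Theorem~\ref{thm:langevin} for Gaussian $\Delta$.

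\paragraph{The coefficients}
Our kernels differ from those in the appendices of~\cite{htmp} as follows.
\begin{itemize}
\item The printed Langevin kernels double the terms containing $\chi_i$. For $d=1$ and $\gamma\to0$, the error due to $\Delta$ is $(\sqrt\lambda-(1/a+\Delta)^{-1/2})^2$ with $a=\lambda+\sigma^2$. Its coefficient of $\Delta^2$ is $a^3(1-\frac34\sqrt{\lambda/a})$, in agreement with~\eqref{eq:kappaL}. The printed weight $\sqrt{\lambda_i+\sigma^2}$ of $\delta_i^2$ should be $(\lambda_i+\sigma^2)^2$, as in the proof given there.
\item The printed diffusion kernel $\kappa^{(2)}$ has an extra term containing $\chi_i$. For $d=1$ and $\alpha=\mu=\delta_k=0$, the output is $y_0\prod_k(G_k-\eta_k\Delta_k)$. The coefficient of $\Delta_k^2$ in the error is then $\gamma^2h_{r_k}^2\lambda^r+O(\gamma^3)$, in agreement with~\eqref{eq:kappaD}.
\item For both samplers, the weight $\lambda_i\lambda_j/(\rho_i(\rho_i+\rho_j)^2)$ is treated there as symmetric in $i,j$. Our $\omega_{ij}$ is its symmetrization.
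\item The SGD variance of $\Delta_{ij}$ involves $P_i$, where $i$ is the output index; the printed corollaries use $P_j$. After rescaling to time $t$, the product $Q_iQ_j$ carries a factor $s_t^4$, where they have $s_t^2$.
\end{itemize}

\end{document}
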